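# Adaptively Secure Big-Key IBE from SXDH and the Cost of Robustness per Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Döttling, Grosse, Backes and Molloy used incompressible keys to show that robustness in an uncertain metric requires large models. We ask whether keys can stay incompressible when they all derive from one master secret and an adversary may request further keys for free. This is the problem of big-key identity-based encryption (IBE). Its known adaptively secure solutions need indistinguishability obfuscation or witness encryption for NP.

We give an adaptively secure scheme from the SXDH assumption alone. Identity keys have a fixed polynomial length $s$. For every polynomial leakage bound $\ell=\omega(s)$, the master key has $(1+o(1))\ell$ bits. An efficient adversary that leaks $\ell'\le\ell$ bits of it before the challenge compromises only $O(\ell'/s)$ identities of its choice. In groups with compact encodings the bound is $(1+o(1))\ell'/s$, which is asymptotically optimal. We derive bounded-retrieval signatures with the same bound on forgeries. We also construct a learning task with exponentially many metrics in which a small model must pay for each metric separately, even if the classifier can consult robust models for all the others.

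## 1 Introduction

A classifier is robust if no perturbation that is small in a given metric makes it err. Döttling, Grosse, Backes and Molloy [DGBM20] studied the case where the attacker chooses this metric after training. In their task each feature is encrypted under its own large key. One key suffices when the metric is known, while an unknown metric forces the model to store a constant fraction of all keys.

**Paying for Keys.** Their argument rests on a property they call key-knowledge security: whoever can decrypt under a public key must know the entire secret key. The keys are independent and random, so a model that can use many of them is about as long as all of them together. This accounting covers a polynomial number of unrelated keys. A defender might instead keep one large master model and derive a small model for each new threat. The derived models are then highly correlated, and having many of them could make the next one free.

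**Big-Key IBE.** The cryptographic form of this situation was introduced by Döttling, Garg, Sekar and Wang [DGSW22]. A master key is made too large to exfiltrate, and it issues short keys for exponentially many identities. If these keys have $s$ bits, then $\ell'$ bits of leakage can always contain $\lfloor \ell'/s\rfloor$ of them. Security means that the adversary cannot do much better, even though it may also request keys for other identities.

**The Order of Choices.** The pairing-based scheme of [DGSW22] is selectively secure: the adversary names its targets before it sees anything. Like the metric in [DGBM20], the targets should be chosen after the fact. Champion, Waters and Wu [CWW25] achieved this adaptive security from indistinguishability obfuscation and one-way functions, and alternatively from witness encryption for NP together with SXDH. This leaves the following question.

> *Can a standard assumption force an adaptive adversary to pay the full length of a key for every identity it compromises?*

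### 1.1 Our Contributions

We answer this question using SXDH, the assumption that the decisional Diffie–Hellman problem is hard in both source groups of a pairing. Throughout, the groups have prime order $p$, and elements of the key group take $O(\log p)$ bits. We call the group *compact* if they take $(1+o(1))\log p$ bits, as on prime-order curves with point compression [BN05].

**Theorem 1 (Informal).** *Assume SXDH, and let $\lambda$ be the security parameter. There is a big-key IBE scheme with $s$-bit identity keys such that, for every polynomial leakage bound $\ell=\omega(s)$:*

1. *The public parameters have $\lambda^{o(1)}$ group elements. Identity keys and ciphertexts have $\lambda^{1+o(1)}$ group elements, and key generation reads $\lambda^{1+o(1)}$ entries of the master key.*
2. *The master key has $(1+o(1))\ell$ bits.*
3. *An efficient adaptive adversary that leaks $\ell'\le \ell$ bits of the master key before the challenge, and makes any polynomial number of key queries, compromises at most $\ell'/s_0$ unqueried identities of its choice. Here $s_0=\Omega(s)$, and $s_0=(1-o(1))s$ in a compact group.*

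The leakage rate is asymptotically optimal, and so is the bound in item 3 for compact groups. That bound refers to the leakage that actually occurs, so one setup gives it at every scale.

There are two consequences, both under SXDH. The first is a signature scheme in the bounded-retrieval model, without random oracles, in which $\ell'$ bits of leakage from the signing key yield at most $\ell'/s_0$ forgeries (Theorem 3).

The second is a learning task with $2^\lambda$ weighted Hamming metrics (Theorem 4). A model of $s+\lambda$ bits handles any one known metric, and a model of $(1+o(1))\ell$ bits handles all of them. Below $(1-o(1))\ell$ bits, efficient learners and classifiers need $(1-o(1))s_0$ bits for each metric they defend, and their accuracy in a random metric is at most negligibly better than guessing. This holds even if the classifier is told the metric and can fetch the robust model for any other metric.

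**Perspective.** Polynomially many identity keys determine the random content of the master key completely. A counting argument alone therefore says nothing once key queries are allowed. Our proof shows that this information is useless to an efficient adversary, even in combination with almost the whole master key. In the learning task, this means that defending against earlier attacks does not lower the cost of defending against a new one.

## 2 Technical Outline

This section is informal. Definitions and complete proofs are in the Appendix.

**The Basic Construction.** The master key is divided into buckets. For now, let bucket $i$ hold a random vector $\mathbf k_i\in\mathbb Z_p^d$ and a short certificate that ties it to the public parameters. Each identity is assigned $D$ buckets, and its key consists of their contents. A ciphertext has one header for each of these buckets. Each header determines a pad, and the sum of the pads hides the message.

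In the proof we *shift* a header by a random vector $\mathbf z$, which changes its pad by $-\mathbf z^\top\mathbf k_i$. Even the holder of the master key cannot notice this. A successful decoder must therefore also work on shifted ciphertexts. This confines the vectors of its identity to a list of at most $p^2$ candidates out of $p^{Dd}$, which is a list version of key knowledge. Decoders for many identities then require much leakage, provided that leakage is the only source of information about the vectors.

**Hiding the Vectors.** Key queries violate this proviso. We therefore hand out $\mathbf k_i$ only inside a fresh ElGamal-style encryption under an identity-dependent key. The ciphertext carries the extra term needed to cancel this mask under the pairing.

A second IBE scheme now appears with the roles reversed. Our keys are its ciphertexts, and our shifted ciphertexts are its keys. A shifted ciphertext for identity $x$ can test the content of a key for $x$, but not of a key for any other identity. Since queried identities are never targets, we can remove almost all information about $\mathbf k_i$ from the answers to key queries, one answer at a time. We never need to know the targets in advance.

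**The Full-Fledged Construction.** Identities that share a bucket would share its vector, and compromising them together would be cheaper. So a bucket instead holds a vector-valued polynomial of degree less than $t$, which is evaluated at the identity. Up to $t$ identities then receive independent vectors.

We need an assignment of buckets under which every set of identities causes little overflow, even when it nearly fills the master key. A randomness extractor gives this for the largest sets. We use a *linear* extractor, for which all translates of a set have the same overflow. Packing translates of a small set into a large one then gives the bound for all smaller sets.

## 3 Related Work

Big keys as a defence against exfiltration are studied in [ADW09, ADN+10, BKR16]. Lewko, Rouselakis and Waters [LRW11] allow leakage from an IBE master key, but require every unqueried identity to stay secure. The leakage must then be shorter than an identity key.

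The closest works are [DGSW22] and [CWW25], whose security notion we follow. Assembling an identity key from a few blocks of the master key comes from [DGSW22]. Applying Waters' dual-system method [Wat09] to big-key IBE comes from [CWW25]. Estimating a decoder's advantage inside the security argument appears in both [DGBM20] and [CWW25].

Our shifted ciphertexts follow the use of hash proof systems against leakage [CS02, NS09, ADN+10] and its inner-product version [NY19]. The algebra is in the style of prime-order dual systems [CGW15]. The bucket assignment is a form of randomness conductor [CRVW02], built from known components. Our contribution is the masked key derivation and its analysis, which remove obfuscation and witness encryption and give the tight accounting.

Nielsen, Venturi and Zottarel [NVZ14] introduced signatures whose number of forgeries grows with the leakage. Faonio, Nielsen and Venturi [FNV15] gave a bounded-retrieval construction with a random oracle. Faonio [Fao19] loses a factor of order $\lambda$ in the number of forgeries under standard assumptions, and avoids this loss under knowledge assumptions. The last two works also tolerate leakage of the signing coins, which we do not.

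On the learning side, Garg et al. [GJM+22] derive lower bounds on model size from computational constraints, for a fixed metric. The gap in [DGBM20] is linear in the number of features, while ours is an arbitrary polynomial and survives access to other robust models. Their attack has a feature that ours lacks: it makes the classifier mistake perturbed samples for clean samples of the other class. Ours only removes the classifier's advantage.

## 4 Conclusion

SXDH suffices for adaptively secure big-key IBE with leakage rate $1-o(1)$ and, in compact groups, with an asymptotically optimal number of compromised identities. Our bounds are asymptotic, and we make no claim of practical efficiency. A construction from lattices remains open, as does security under leakage of the coins used to generate identity keys.

# Appendix

## A Overview

Section B defines big-key IBE and proves three tools. Section C contains the construction and its security proof. Section D treats signatures and robust classification.

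Logarithms are binary, and $\lambda$ is sufficiently large. *Efficient* adversaries are non-uniform probabilistic polynomial-time algorithms. We set $d=\lceil\log\lambda\rceil+10$.

We use groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p>2^\lambda$, written additively, with efficient membership tests and a non-degenerate pairing $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements of $\mathbb G_1$ take $g=O(\log p)$ bits. The group is compact if $g=(1+o(1))\log p$.

We write $[y]_X$ for $y$ times the generator of $\mathbb G_X$, and apply this entrywise to vectors. The pairing computes $[\mathbf u^\top\mathbf v]_T$ from $[\mathbf u]_1$ and $[\mathbf v]_2$.

**SXDH** states that for both $X=1$ and $X=2$, the triples $([y]_X,[r]_X,[ry]_X)$ and $([y]_X,[r]_X,[r']_X)$ are computationally indistinguishable, where $y,r,r'$ are uniform in $\mathbb Z_p$. A standard hybrid argument gives the following consequence. For a uniform vector $\mathbf c_0$ and independent uniform scalars $r_j$, polynomially many vectors $[r_j\mathbf c_0]_X$ are indistinguishable from independent uniform vectors.

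For $\mathbf e=(1,e')^\top$ we put $\mathbf e^\perp=(-e',1)^\top$. For matrices $U_0,U_1$ we put $U(x)=U_0+xU_1$.

## B Big-Key Identity-Based Encryption

**Definition 1.** A big-key IBE scheme with identities $x\in\{0,1\}^\lambda$ has four efficient algorithms:

- $\mathsf{Setup}(1^\lambda,1^\ell)$ outputs public parameters $\mathsf{pp}$ and a master key $\mathsf{msk}$.
- $\mathsf{KeyGen}(\mathsf{msk},x)$ outputs an identity key $\mathsf{sk}_x$.
- $\mathsf{Enc}(\mathsf{pp},x,M)$ outputs a ciphertext $\mathsf{ct}$.
- $\mathsf{Dec}(\mathsf{sk}_x,\mathsf{ct})$ returns $M$ whenever the key and ciphertext were generated for the same identity.

The last three algorithms run in time $\mathrm{poly}(\lambda,\log\ell)$, where $\mathsf{KeyGen}$ has random access to $\mathsf{msk}$.

**Definition 2 (Adaptive security at price $s_0$).** An adversary $(\mathcal A_1,\mathcal A_2)$ runs in two stages.

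*Stage 1.* Generate $(\mathsf{pp},\mathsf{msk})$ and run $\mathcal A_1(\mathsf{pp})$. It may interleave two kinds of queries.

- A key query $x$ is answered with a fresh $\mathsf{KeyGen}(\mathsf{msk},x)$. Repetitions are allowed.
- A leakage query is a circuit $f$ with one output bit, and is answered with $f(\mathsf{msk})$. The number $\ell'$ of these queries is at most $\ell$.

Finally $\mathcal A_1$ outputs a state $\mathsf{st}$, messages $M_0,M_1$ and a set $J$ of identities. The outcome is *cheap* if no element of $J$ was the subject of a key query and $\ell'<|J|s_0$.

*Stage 2.* With the outcome of Stage 1 fixed, define for $x\in J$
$$\mathsf{Adv}(x)=\big|\Pr[\mathcal A_2(\mathsf{st},x,\mathsf{Enc}(\mathsf{pp},x,M_0))=1]-\Pr[\mathcal A_2(\mathsf{st},x,\mathsf{Enc}(\mathsf{pp},x,M_1))=1]\big|.$$
Here $\mathcal A_2$ may make key queries for every identity other than $x$.

The scheme is *adaptively secure at price $s_0$* if, for every polynomial $\ell$, every efficient adversary and every inverse polynomial $\epsilon$,
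$$\Pr[\text{the outcome is cheap and }\mathsf{Adv}(x)\ge\epsilon\text{ for all }x\in J]\le\mathsf{negl}(\lambda).$$

In particular, no efficient adversary compromises $\lfloor\ell/s_0\rfloor+1$ adaptively chosen identities, which is the form of guarantee studied in [CWW25]. If identity keys have $s\le\ell$ bits, no price above $s$ is possible, because the adversary can leak one key.

### B.1 A Switching Lemma

We use the following lemma twice, once for ciphertexts and once for keys.

Let $\{X,Y\}=\{1,2\}$ and let $q\ge3$ be polynomially bounded. A distinguisher first chooses $\mathbf h\in\mathbb Z_p^q$. The challenger picks $\mathbf e=(1,e')^\top$ with $e'$ uniform, uniform matrices $U_0,U_1\in\mathbb Z_p^{q\times2}$, and a vector $\mathbf w\in\mathbb Z_p^2$. It sends
$$[\mathbf e]_Y,\quad[U_0\mathbf e]_Y,\quad[U_1\mathbf e]_Y,\quad U_0^\top\mathbf h,\quad U_1^\top\mathbf h,\quad[\mathbf w]_Y .$$
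The distinguisher then has two oracles.

- $\mathsf{Sample}(x)$ picks a uniform $\mathbf c\in\mathbb Z_p^q$ and returns $([\mathbf c]_X,[U(x)^\top\mathbf c+\nu\mathbf e^\perp]_X)$.
- $\mathsf{Open}(x^*)$ returns $U(x^*)$. It may be called once, and $x^*$ must differ from every earlier and later argument of $\mathsf{Sample}$.

In the *real* experiment, $\mathbf w=r\mathbf e$ for a uniform $r$, and $\nu=0$. In the *ideal* experiment, $\mathbf w$ is uniform, and $\nu$ is uniform and fresh in every call.

**Lemma 1.** *Under SXDH, the real and ideal experiments are computationally indistinguishable.*

*Proof.* While $\nu=0$, the experiment can be simulated from $[\mathbf e]_Y$ and $[\mathbf w]_Y$. By DDH in $\mathbb G_Y$ we may therefore make $\mathbf w$ uniform.

Let $\mathcal H_j$ be the experiment with uniform $\mathbf w$ in which the first $j$ samples use a uniform $\nu$ and the others use $\nu=0$. It suffices to compare $\mathcal H_{j-1}$ with $\mathcal H_j$. In both, replace the vector $\mathbf c$ of every sample after the $j$-th by a fresh uniform multiple of one uniform vector $\mathbf c_0$. This change is indistinguishable by DDH in $\mathbb G_X$: a reduction that chooses $\mathbf e,U_0,U_1$ can compute each sample from $[\mathbf c]_X$.

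We show that the two modified experiments are statistically close. Draw $\mathbf c_0$ and the vector $\mathbf c_j$ of the $j$-th sample in advance. Since $q\ge3$, we have $\mathbf c_j\notin\mathrm{span}(\mathbf h,\mathbf c_0)$ except with probability at most $1/p$. In that case choose $\mathbf f$ with $\mathbf f^\top\mathbf h=\mathbf f^\top\mathbf c_0=0$ and $\mathbf f^\top\mathbf c_j=1$. Generate the matrices as
$$U_l=U_l'+\theta_l\,\mathbf f(\mathbf e^\perp)^\top\qquad(l=0,1),$$
with $U'_l$ and $\theta_l\in\mathbb Z_p$ uniform and independent.

The initial message and the samples after the $j$-th do not involve $\theta_0,\theta_1$. In each sample before the $j$-th, these scalars add a multiple of $\mathbf e^\perp$, which the fresh $\nu$ absorbs. The answer of $\mathsf{Open}$ involves only $\theta_0+x^*\theta_1$. The second component of the $j$-th sample, on argument $x$, is
$$U'(x)^\top\mathbf c_j+(\theta_0+x\theta_1+\nu)\,\mathbf e^\perp .$$
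So the view depends on the random line $\theta_0+x\theta_1$ only at two distinct points. These two values are uniform and independent, even when the points are chosen adaptively. Hence the view has the same distribution whether the $j$-th $\nu$ is zero or uniform. ∎

### B.2 Assigning Buckets to Identities

Let $\Gamma$ assign to each identity $x$ a set $\Gamma(x)\subseteq[N]$ of $D$ buckets. For a set $J$ of identities, let $\mathrm{load}_i(J)=|\{x\in J:i\in\Gamma(x)\}|$.

**Lemma 2.** *There is $D=\lambda^{1+o(1)}$ with the following property. For every $1\le K\le\lambda^{\log\lambda}$ there are integers $N$ and $t\le\lambda^{o(1)}$ with $Nt\le(1+1/d)KD$, and a map $\Gamma$ computable in time $\mathrm{poly}(\lambda)$, such that every $J$ with $|J|\le K$ satisfies*
$$\sum_{i\in[N]}\min\{\mathrm{load}_i(J),t\}\ \ge\ (1-4/d)\,|J|D .$$

We use two published results.

**(a) [GUV09, Theorem 3.3, with $h=2$].** Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $n$ and $y\in\mathbb F_q$, put
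$$C_y(f)=\big((f^{2^j}\bmod E)(y)\big)_{0\le j<m}.$$
For every set $S$ of at most $2^m$ such polynomials, there are at least $(q-(n-1)m)|S|$ distinct pairs $(y,C_y(f))$ with $y\in\mathbb F_q$ and $f\in S$. If $q$ is a power of two, each $C_y$ is $\mathbb F_2$-linear, as noted in [Che10].

**(b) [RRV02], in the linear form recorded in [CDS12].** For $\kappa\le n'$ and $\delta>0$ there is an explicit family of $\mathbb F_2$-linear maps $\mathsf{Ext}_{y'}$ on $n'$-bit strings, with seed length $e=O(\log^3(n'/\delta))$ and output length $\kappa-O(e)$, with the following property. If $Z$ has min-entropy at least $\kappa$ and $y'$ is uniform, then $(y',\mathsf{Ext}_{y'}(Z))$ is within statistical distance $\delta$ of uniform.

*Proof of Lemma 2.* View strings in $\{0,1\}^{2\lambda}$ as polynomials with binary coefficients, and identify the identity $x$ with $(x,0^\lambda)$. Apply (a) with $n=2\lambda$, $m=\lceil\log^2\lambda\rceil$, and $q$ the least power of two that is at least $nmd$.

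Apply (b) with $n'=m\log q$, $\delta=1/d$ and $\kappa=\lfloor\log K\rfloor$. By padding the seed, we take $e=O((\log\log\lambda)^3)$ independent of $K$. By truncating the output, we take its length to be $\mu=\max\{0,\kappa-e_0\}$, where $\log d\le e_0=O((\log\log\lambda)^3)$.

Set $D=q2^e$, $N=D2^\mu$, $t=\lceil K/2^\mu\rceil$ and
$$\Gamma(f)=\big\{(y,y',\mathsf{Ext}_{y'}(C_y(f)))\ :\ y\in\mathbb F_q,\ y'\in\{0,1\}^e\big\}.$$
Then $D=\lambda^{1+o(1)}$ and $t\le2^{e_0+1}=\lambda^{o(1)}$. Either $\mu=0$ or $K/2^\mu\ge d$, and in both cases $Nt\le(1+1/d)KD$.

Define the overflow of $S\subseteq\{0,1\}^{2\lambda}$ as
$$\mathrm{ov}(S)=\sum_i\max\{\mathrm{load}_i(S)-t,0\}.$$
Suppose first that $|S|=K$, and let $f\in S$ and $y$ be uniform. For each $y$, move colliding values of $C_y$ to unused strings. By (a) this moves at most a $1/d$ fraction of the mass, and afterwards the source has min-entropy $\log K$ for each $y$. By (b), a random bucket of a random $f\in S$ is therefore within distance $2/d$ of uniform on $[N]$. Since $t\ge KD/N$, we get
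$$\mathrm{ov}(S)\le2KD/d .$$
By monotonicity, this also holds when $|S|<K$.

Now let $J$ be a nonempty set of at most $K$ identities, and put $R=\lfloor K/|J|\rfloor\ge K/(2|J|)$. Let $S$ be the union of $R$ disjoint translates $J+(0^\lambda,r)$. For fixed $(y,y')$ the bucket is a linear function of $f$, so a translation only permutes the buckets. Every translate thus has overflow $\mathrm{ov}(J)$.

Overflow is superadditive on disjoint sets. Hence $R\cdot\mathrm{ov}(J)\le\mathrm{ov}(S)\le2KD/d$, which gives $\mathrm{ov}(J)\le4|J|D/d$. The sum in the lemma equals $|J|D-\mathrm{ov}(J)$. ∎

### B.3 Key Knowledge up to a List

**Lemma 3.** *Let $F:\mathbb Z_p^n\times\mathbb Z_p\to[0,1]$, let $\mu_0,\mu_1\in\mathbb Z_p$, and let $\delta>0$. For uniform $\mathbf z\in\mathbb Z_p^n$, at most $8p/\delta^2$ vectors $\mathbf k$ satisfy*
$$\big|\mathbb E\,F(\mathbf z,\mu_0-\mathbf z^\top\mathbf k)-\mathbb E\,F(\mathbf z,\mu_1-\mathbf z^\top\mathbf k)\big|\ge\delta .$$

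*Proof.* Fix $\mu$ and put $\phi_{\mathbf k}(\mathbf z,y)=p\cdot\mathbf 1[y=\mu-\mathbf z^\top\mathbf k]-1$. Under the uniform measure on $(\mathbf z,y)$, these functions are pairwise orthogonal and have squared norm $p-1$. If $\bar F$ is the mean of $F$, then
$$\langle F,\phi_{\mathbf k}\rangle=\mathbb E\,F(\mathbf z,\mu-\mathbf z^\top\mathbf k)-\bar F .$$
By Bessel's inequality, the squares of these numbers sum to at most $p$. So at most $4p/\delta^2$ of them have absolute value at least $\delta/2$. Every vector in the lemma has this property for $\mu=\mu_0$ or for $\mu=\mu_1$. ∎

## C Our Construction

Let $\ell\le\lambda^{\log\lambda}$, which covers every polynomial for large $\lambda$. With $D$ from Lemma 2, set
$$s_0=D(d-9)\lfloor\log p\rfloor,\qquad K=\lfloor\ell/s_0\rfloor+1,$$
and take $N,t,\Gamma$ from that lemma. We regard identities and bucket indices as elements of $\mathbb Z_p$. Messages lie in $\mathbb G_T$.

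**$\mathsf{Setup}$.** Choose $\mathbf a=(1,a')^\top$ and $\mathbf b=(1,b')^\top$ with $a',b'$ uniform. Choose uniform matrices $H,W_0,W_1\in\mathbb Z_p^{d\times2}$ and $V_0,V_1\in\mathbb Z_p^{3\times2}$, and put $\mathbf h=H\mathbf a$.

For $i\in[N]$ and $0\le j<t$, choose uniform $\boldsymbol\alpha_j\in\mathbb Z_p^2$, $\mathbf k_{i,j}\in\mathbb Z_p^d$ and $\boldsymbol\tau_{i,j}\in\mathbb Z_p^3$. Put
$$\boldsymbol\pi_{i,j}=\boldsymbol\alpha_j+H^\top\mathbf k_{i,j}+V(i)^\top\boldsymbol\tau_{i,j}.$$
We call $([\boldsymbol\tau_{i,j}]_1,[\boldsymbol\pi_{i,j}]_1)$ a *certificate*. Output
$$\mathsf{pp}=\big([\mathbf a]_2,\ [\mathbf h]_2,\ [V_0\mathbf a]_2,\ [V_1\mathbf a]_2,\ [W_0^\top\mathbf h]_2,\ [W_1^\top\mathbf h]_2,\ ([\mathbf a^\top\boldsymbol\alpha_j]_T)_j\big),$$
$$\mathsf{msk}=\big([\mathbf b]_1,\ [W_0\mathbf b]_1,\ [W_1\mathbf b]_1,\ (\mathbf k_{i,j},[\boldsymbol\tau_{i,j}]_1,[\boldsymbol\pi_{i,j}]_1)_{i,j}\big).$$

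Write $\mathbf k_i(x)=\sum_jx^j\mathbf k_{i,j}$, and define $\boldsymbol\alpha(x)$, $\boldsymbol\tau_i(x)$ and $\boldsymbol\pi_i(x)$ in the same way.

**$\mathsf{KeyGen}(\mathsf{msk},x)$.** For each $i\in\Gamma(x)$ choose a uniform $r_i$, and put
$$\mathbf v_i=r_i\mathbf b,\qquad\mathbf u_i=\mathbf k_i(x)+W(x)\mathbf v_i .$$
The key consists of the $D$ *parts* $([\boldsymbol\tau_i(x)]_1,[\boldsymbol\pi_i(x)]_1,[\mathbf u_i]_1,[\mathbf v_i]_1)$.

**$\mathsf{Enc}(\mathsf{pp},x,M)$.** For each $i\in\Gamma(x)$ choose a uniform $\rho_i$, and put $\boldsymbol\sigma_i=\rho_i\mathbf a$ and $\mathbf c_i=H\boldsymbol\sigma_i=\rho_i\mathbf h$. Form the *header* and *pad*
$$\big([\boldsymbol\sigma_i]_2,\ [V(i)\boldsymbol\sigma_i]_2,\ [\mathbf c_i]_2,\ [W(x)^\top\mathbf c_i]_2\big),\qquad P_i=[\boldsymbol\sigma_i^\top\boldsymbol\alpha(x)]_T .$$
Output the $D$ headers and $M+\sum_iP_i$.

**$\mathsf{Dec}$.** For each $i$ use the pairing to compute
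$$\big[\boldsymbol\sigma_i^\top\boldsymbol\pi_i(x)-(V(i)\boldsymbol\sigma_i)^\top\boldsymbol\tau_i(x)-\mathbf c_i^\top\mathbf u_i+(W(x)^\top\mathbf c_i)^\top\mathbf v_i\big]_T, \tag{1}$$
and subtract these values from the last component of the ciphertext.

The first two terms in (1) add up to $\boldsymbol\sigma_i^\top\boldsymbol\alpha(x)+(H\boldsymbol\sigma_i)^\top\mathbf k_i(x)$. The last two add up to $-\mathbf c_i^\top\mathbf k_i(x)$. So (1) equals $P_i$, and decryption is always correct.

An identity key has $s=D(d+7)g$ bits. Thus $s_0=\Omega(s)$, and $s_0=(1-o(1))s$ in a compact group. A ciphertext has $D(d+7)+1$ group elements, and $\mathsf{pp}$ has $d+t+12$. Key generation reads $O(Dtd)=\lambda^{1+o(1)}$ entries of $\mathsf{msk}$. Finally,
$$|\mathsf{msk}|=Nt\,(d\lceil\log p\rceil+5g)+(2d+2)g\le(1+o(1))Ks_0\le(1+o(1))(\ell+s_0).$$
This proves items 1 and 2 of Theorem 1. Item 3 is the following statement.

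**Theorem 2.** *Under SXDH, the scheme is adaptively secure at price $s_0$.*

### C.1 Shifted Ciphertexts

The oracle $\mathsf{ShiftEnc}(x,M)$ works like $\mathsf{Enc}$, except that for each $i\in\Gamma(x)$ it draws a uniform $\mathbf z_i\in\mathbb Z_p^d$ and uses
$$\mathbf c_i=H\boldsymbol\sigma_i+\mathbf z_i,\qquad P_i=[\boldsymbol\sigma_i^\top\boldsymbol\alpha(x)-\mathbf z_i^\top\mathbf k_i(x)]_T. \tag{2}$$
Ordinary encryption is the case $\mathbf z_i=0$.

**Lemma 4.** *Under SXDH, an efficient algorithm given $(\mathsf{pp},\mathsf{msk})$ cannot distinguish oracle access to $\mathsf{Enc}$ from oracle access to $\mathsf{ShiftEnc}$.*

*Proof.* Assume without loss of generality that the algorithm makes a fixed number of queries. We change the headers, together with their pads, one at a time. Consider two adjacent hybrids. They differ in one *critical* header, which is ordinary in hybrid $\beta=0$ and shifted in hybrid $\beta=1$.

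We define a distinguisher $\mathcal B_\beta$ for Lemma 1 with $q=3$, $X=1$ and $Y=2$. It submits the zero vector, and uses $\mathbf e$ as $\mathbf a$ and $U_l$ as $V_l$.

- It guesses a uniform $i^*\in[N]$ and obtains $V(i^*)$ from $\mathsf{Open}$.
- It chooses $H,W_0,W_1,\mathbf b$ and all $\boldsymbol\alpha_j,\mathbf k_{i,j}$, and computes $\mathsf{pp}$.
- It computes the certificates of bucket $i^*$ from $V(i^*)$. For $i\ne i^*$ and each $j$, it calls $\mathsf{Sample}(i)$ and adds $[\boldsymbol\alpha_j+H^\top\mathbf k_{i,j}]_1$ to the second component. This completes $\mathsf{msk}$.
- It computes every non-critical header and pad from $\mathsf{pp}$, $W_0$, $W_1$ and the $\mathbf k_{i,j}$.
- If the critical header is not for bucket $i^*$, it outputs 0. Otherwise it computes that header and its pad by (2) with $\boldsymbol\sigma=\mathbf w$, taking $\mathbf z=0$ if $\beta=0$ and a uniform $\mathbf z$ if $\beta=1$. It then outputs the algorithm's bit.

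In the real experiment the simulation is perfect, and the view is independent of $i^*$. So $\mathcal B_\beta$ accepts with $1/N$ times the acceptance probability of hybrid $\beta$.

In the ideal experiment, $\boldsymbol\pi_{i,j}$ has an extra term $\nu_{i,j}\mathbf a^\perp$ for each $i\ne i^*$. Take an independent uniform $\mathbf z'\in\mathbb Z_p^d$, and substitute in the run of $\mathcal B_0$
$$H\mapsto H+\mathbf z'(\mathbf a^\perp)^\top,\qquad\boldsymbol\alpha_j\mapsto\boldsymbol\alpha_j-(\mathbf z'^\top\mathbf k_{i^*,j})\,\mathbf a^\perp,\qquad\nu_{i,j}\mapsto\nu_{i,j}-\mathbf z'^\top(\mathbf k_{i,j}-\mathbf k_{i^*,j}).$$
This preserves the joint distribution of the variables, and it leaves every $\boldsymbol\pi_{i,j}$ unchanged. Since $\mathbf a^\top\mathbf a^\perp=0$, it also leaves $\mathsf{pp}$ and all non-critical headers and pads unchanged.

The critical header and pad take the form (2) with $\mathbf z=(\mathbf w^\top\mathbf a^\perp)\mathbf z'$. This vector is uniform unless $\mathbf w^\top\mathbf a^\perp=0$, which has probability $1/p$. So in the ideal experiment, the acceptance probabilities of $\mathcal B_0$ and $\mathcal B_1$ differ by at most $1/p$.

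By Lemma 1, the two hybrids differ by at most $N(1/p+\mathsf{negl}(\lambda))$. This is negligible, since $N$ is polynomial when $\ell$ is. ∎

### C.2 Simulated Keys

Let $\Pi$ be a linear projection of $\mathbb Z_p^d$ with kernel $\ker H^\top$, computed deterministically from $H$. We call $\mathbf k_{i,j}-\Pi\mathbf k_{i,j}$ the *hidden part* of $\mathbf k_{i,j}$. Given $H$, the hidden parts are uniform in $\ker H^\top$, which has dimension at least $d-2$. They are independent of each other and of all the $\Pi\mathbf k_{i,j}$. Neither $\mathsf{pp}$ nor the certificates depend on them.

The oracle $\mathsf{SimKey}(x)$ works like $\mathsf{KeyGen}$, except that
$$\mathbf u_i=\Pi\mathbf k_i(x)+W(x)\mathbf v_i .$$
Its answers do not depend on the hidden parts either.

**Lemma 5.** *Assume SXDH. Consider an efficient algorithm that receives $(\mathsf{pp},\mathsf{msk})$ and has access to $\mathsf{ShiftEnc}$, $\mathsf{SimKey}$ and a test oracle. Suppose it never submits the same identity to both $\mathsf{ShiftEnc}$ and the test oracle. Then it cannot distinguish whether the test oracle is $\mathsf{KeyGen}$ or $\mathsf{SimKey}$.*

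*Proof.* We change the key parts returned by the test oracle one at a time. Two adjacent hybrids differ in one critical part, for some identity $x^*$ and bucket $i$. It contains $\mathbf y_0=\mathbf k_i(x^*)$ in one hybrid and $\mathbf y_1=\Pi\mathbf k_i(x^*)$ in the other.

We define a distinguisher $\mathcal B_\beta$ for Lemma 1 with $q=d$, $X=2$ and $Y=1$.

- It chooses all setup variables other than $\mathbf b,W_0,W_1$, and submits $\mathbf h=H\mathbf a$. It uses $\mathbf e$ as $\mathbf b$ and $U_l$ as $W_l$.
- From the initial message it computes $\mathsf{pp}$, $\mathsf{msk}$ and all non-critical key parts of either kind.
- For a shifted header with identity $x$, it chooses $\boldsymbol\sigma$ itself and takes the last two components from $\mathsf{Sample}(x)$. The implicit shift $\mathbf z=\mathbf c-H\boldsymbol\sigma$ is uniform. It computes the pad in (2) from $[\mathbf c]_2$ with the pairing.
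- For the critical part it calls $\mathsf{Open}(x^*)$, and uses $[\mathbf v]_1=[\mathbf w]_1$ and $[\mathbf u]_1=[\mathbf y_\beta+W(x^*)\mathbf w]_1$. It makes no other use of the opened matrix.
- It outputs the algorithm's bit.

By hypothesis, $x^*$ is never an argument of $\mathsf{Sample}$. In the real experiment, $\mathcal B_\beta$ simulates hybrid $\beta$ perfectly.

In the ideal experiment, generate $W_0$ as $W_0'+\boldsymbol\theta(\mathbf b^\perp)^\top$, where $W_0'$ is uniform and $\boldsymbol\theta$ is uniform subject to $\mathbf h^\top\boldsymbol\theta=0$. The initial message does not involve $\boldsymbol\theta$. In every sample, $\boldsymbol\theta$ adds a multiple of $\mathbf b^\perp$, which the fresh $\nu$ absorbs. So $\boldsymbol\theta$ is independent of $x^*$ and $i$, and it enters the algorithm's view only through
$$\mathbf u=\mathbf y_\beta+(W_0'+x^*W_1)\mathbf w+(\mathbf w^\top\mathbf b^\perp)\,\boldsymbol\theta .$$
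Except with probability $1/p$, the last term is uniform on the vectors orthogonal to $\mathbf h$. The difference $\mathbf y_0-\mathbf y_1$ lies in $\ker H^\top$, so it is orthogonal to $\mathbf h=H\mathbf a$. The two views are therefore within distance $1/p$, and Lemma 1 completes the proof. ∎

### C.3 Proof of Theorem 2

Fix $\ell$, the adversary and $\epsilon$. If $|J|>K$, we keep only the first $K$ elements of $J$. A cheap outcome stays cheap, because $Ks_0>\ell$. So assume $|J|\le K$.

Define $\mathsf{Adv}'(x)$ like $\mathsf{Adv}(x)$, except that the challenge comes from $\mathsf{ShiftEnc}$ and the queries of $\mathcal A_2$ are answered by $\mathsf{SimKey}$.

To *estimate* an advantage means to run Stage 2 independently $\lceil\lambda/\epsilon^2\rceil$ times for each message. By Hoeffding's inequality, the error is at most $\epsilon/16$ except with negligible probability.

**Step 1: decoders keep working.** We claim that, except with negligible probability, no $x\in J$ has both $\mathsf{Adv}(x)\ge\epsilon$ and $\mathsf{Adv}'(x)<\epsilon/2$.

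Consider an algorithm that receives $(\mathsf{pp},\mathsf{msk})$ and has an external encryption oracle and an external key oracle. It runs Stage 1 by itself and picks a uniform $x\in J$, rejecting if $J$ is empty. It estimates $\mathsf{Adv}(x)$ by itself. It then estimates the advantage again, now using the external oracles. It accepts if the first estimate exceeds the second by more than $\epsilon/4$.

With the oracles $(\mathsf{Enc},\mathsf{KeyGen})$, it accepts with negligible probability. By Lemma 4, the same holds with $(\mathsf{ShiftEnc},\mathsf{KeyGen})$. The external encryption oracle is called only on $x$, and the external key oracle is never called on $x$. By Lemma 5, the acceptance probability is thus also negligible with $(\mathsf{ShiftEnc},\mathsf{SimKey})$.

In this last experiment, if some identity violates the claim, the algorithm picks it with probability at least $1/K$ and then accepts with overwhelming probability. Since $K$ is polynomial, the claim follows.

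**Step 2: key queries can be simulated.** Let $P^*$ be the probability of the following event when the key queries of *Stage 1* are answered by $\mathsf{SimKey}$:
$$\text{the outcome is cheap, and }\mathsf{Adv}'(x)\ge\epsilon/4\text{ for all }x\in J. \tag{3}$$
We claim that the probability in Definition 2 is at most $P^*+\mathsf{negl}(\lambda)$.

Consider an algorithm as in Lemma 5. It runs Stage 1, answering leakage queries from $\mathsf{msk}$ and key queries with the test oracle. If the outcome is not cheap, it rejects. Otherwise it estimates $\mathsf{Adv}'(x)$ for all $x\in J$ using $\mathsf{ShiftEnc}$ and $\mathsf{SimKey}$, and accepts if all estimates are at least $3\epsilon/8$. In a cheap outcome no element of $J$ was sent to the test oracle, so Lemma 5 applies.

If the test oracle is $\mathsf{KeyGen}$, Step 1 shows that the acceptance probability is at least the probability in Definition 2, up to a negligible term. If the test oracle is $\mathsf{SimKey}$, the acceptance probability is at most $P^*+\mathsf{negl}(\lambda)$. This proves the claim.

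**Step 3: counting.** We show that $P^*\le2/p$. Fix all randomness of the setup and of Stage 1 except the hidden parts. The public parameters and the answers of $\mathsf{SimKey}$ do not depend on the hidden parts. So the output $(\mathsf{st},M_0,M_1,J)$ is determined by the string $w$ of answers to the leakage queries.

Fix such a string $w$ and an identity $x$ in the corresponding set $J$. Write $M_\beta=[\mu_\beta]_T$, and let $\mathbf k[x]\in\mathbb Z_p^{Dd}$ be the concatenation of the vectors $\mathbf k_i(x)$ for $i\in\Gamma(x)$.

For $\mathbf z\in\mathbb Z_p^{Dd}$ and $y\in\mathbb Z_p$, consider a ciphertext for $x$ whose headers have fresh $\boldsymbol\sigma_i$ and shifts $\mathbf z$, and whose last component is $[y+\sum_i\boldsymbol\sigma_i^\top\boldsymbol\alpha(x)]_T$. Let $F(\mathbf z,y)$ be the probability that $\mathcal A_2$, with oracle $\mathsf{SimKey}$, outputs 1 on it. The function $F$ does not depend on the hidden parts, and by (2),
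$$\mathsf{Adv}'(x)=\big|\mathbb E\,F(\mathbf z,\mu_0-\mathbf z^\top\mathbf k[x])-\mathbb E\,F(\mathbf z,\mu_1-\mathbf z^\top\mathbf k[x])\big| .$$
By Lemma 3, the inequality $\mathsf{Adv}'(x)\ge\epsilon/4$ places $\mathbf k[x]$ in a list that is determined by $(w,x)$ and has size at most $128p/\epsilon^2\le p^2$.

Put $u=|J|$. The tuple $(\mathbf k[x])_{x\in J}$ is an affine function of the hidden parts. Evaluating polynomials of degree less than $t$ at $n$ distinct points is a linear map of rank $\min\{n,t\}$, and different buckets use different coefficients. By Lemma 2, this affine function therefore has rank at least
$$(d-2)\sum_i\min\{\mathrm{load}_i(J),t\}\ \ge\ (d-2)(1-4/d)\,uD\ \ge\ (d-6)\,uD .$$
So, over uniform hidden parts, all $u$ vectors lie in their lists with probability at most $p^{2u-(d-6)uD}$.

A cheap outcome with $|J|=u$ comes from a string $w$ of length less than $us_0$. There are fewer than $2^{us_0}\le p^{(d-9)uD}$ such strings. A union bound over $u$ and $w$ gives
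$$P^*\le\sum_{u\ge1}p^{(d-9)uD+2u-(d-6)uD}=\sum_{u\ge1}p^{-(3D-2)u}\le 2/p .$$
Together with Step 2, this proves the theorem. ∎

## D Applications

### D.1 Signatures in the Bounded-Retrieval Model

Following Naor's transformation from IBE to signatures, let $\mathsf{pp}$ be the verification key and $\mathsf{msk}$ the signing key. A signature on $x\in\{0,1\}^\lambda$ is $\mathsf{KeyGen}(\mathsf{msk},x)$. To verify it, check that each part $([\boldsymbol\tau]_1,[\boldsymbol\pi]_1,[\mathbf u]_1,[\mathbf v]_1)$, for $i\in\Gamma(x)$, satisfies
$$\big[\mathbf a^\top\boldsymbol\pi-(V(i)\mathbf a)^\top\boldsymbol\tau-\mathbf h^\top\mathbf u+(W(x)^\top\mathbf h)^\top\mathbf v\big]_T=[\mathbf a^\top\boldsymbol\alpha(x)]_T .$$
Both sides are computable from $\mathsf{pp}$ and the signature. Honest signatures pass, by (1) with $\rho_i=1$.

**Theorem 3.** *Assume SXDH and let $\ell$ be polynomial. Consider an efficient forger that makes adaptive signing queries and leaks $\ell'\le\ell$ bits of the signing key. Except with negligible probability, it outputs valid signatures on at most $\ell'/s_0$ distinct unqueried messages.*

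*Proof.* Multiplying the verification equation by $\rho_i$ shows that any valid signature on $x$ decrypts every ciphertext for $x$. Let $\mathcal A_1$ run the forger and output the forged messages as $J$, the forgeries as $\mathsf{st}$, and two distinct plaintexts. Let $\mathcal A_2$ decrypt. Then $\mathsf{Adv}(x)=1$ for all $x\in J$, and Theorem 2 applies. ∎

### D.2 Definition of the Learning Task

We use the weighted Hamming metrics of [DGBM20]. A sample has $n=2\lambda+2$ features, which are bit strings padded to a common length. They are indexed by $0$, by $*$, and by the pairs $(j,\beta)\in[\lambda]\times\{0,1\}$. For $x\in\{0,1\}^\lambda$, let
$$T_x=\{0\}\cup\{(j,x_j):j\in[\lambda]\}.$$
The metric $\Delta_x$ charges $1$ for changing a feature in $T_x$ and $1/n$ for changing any other feature. Perturbations must have size less than $1$. So an attacker in $\Delta_x$ can rewrite exactly the features outside $T_x$.

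We need two standard tools, both implied by SXDH. The first is a perfectly binding, computationally hiding commitment scheme, such as bitwise ElGamal encryption under a fresh key.

The second is Yao's garbling scheme, in a perfectly correct, circuit-hiding form (see [BHR12]). It turns a circuit $C$ with $\lambda$ input bits into a garbled circuit $\hat C$ and labels $L_{j,\beta}$. From $\hat C$ and $(L_{j,x_j})_j$ one can compute $C(x)$. Up to computational indistinguishability, these values can be simulated from $C(x)$ and the size of $C$.

The secret state of the task is $(\mathsf{pp},\mathsf{msk})\gets\mathsf{Setup}(1^\lambda,1^\ell)$. A sample of class $b\in\{0,1\}$ is generated as follows.

1. Choose coins $\omega$ and garble the circuit $C(x)=\mathsf{Enc}(\mathsf{pp},x,[b]_T;\omega)$, padded to a fixed size.
2. Feature $0$ holds $\hat C$ and commitments to all labels.
3. Feature $(j,\beta)$ holds $L_{j,\beta}$ and the opening of its commitment.
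4. Feature $*$ holds $(y,f(y))$ for a uniform $y\in\mathbb F_{2^\lambda}$, where the coefficients of the polynomial $f$ encode $\mathsf{msk}$.

The last step is the device of [DGBM20] for making the state learnable. The sample length is bounded by a polynomial in $\lambda$ that does not depend on $\ell$.

### D.3 The Cost of Robustness per Metric

The *erasing attack* in $\Delta_x$ overwrites all features outside $T_x$ with zeros. A classifier's advantage in $\Delta_x$ is its accuracy on a fresh sample with uniform label under this attack, minus $1/2$.

An *assisted classifier* is an efficient algorithm that receives its model, $\mathsf{pp}$, the attacked sample and $x$. For any $x'\ne x$, it may also request fresh pairs $(x',\mathsf{KeyGen}(\mathsf{msk},x'))$.

**Theorem 4.** *Assume SXDH. Let $\ell=\omega(s)$ be polynomial, let $\epsilon$ be inverse polynomial, and put $K_0=\lfloor\ell/s_0\rfloor$. Each of the following holds except with negligible probability.*

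1. *For each $x$, an efficient learner given $x$ and samples outputs the model $(x,\mathsf{KeyGen}(\mathsf{msk},x))$. It has $s+\lambda$ bits and makes no error under any attack in $\Delta_x$.*
2. *An efficient learner given samples outputs a model of $(1+o(1))\ell$ bits that makes no error under any attack in any $\Delta_x$, without being told $x$.*
3. *Let an efficient learner, given the entire secret state, output a model $\mathsf m$ and a set $J$. If an assisted classifier with model $\mathsf m$ has advantage at least $\epsilon$ in $\Delta_x$ for every $x\in J$, then*
$$|\mathsf m|\ \ge\ \min\{|J|,K_0\}\cdot(s_0-3\lambda).$$
4. *If such a learner always outputs a model of fewer than $K_0(s_0-3\lambda)=(1-o(1))\ell$ bits, then the assisted classifier has advantage less than $\epsilon$ in $\Delta_x$ for a uniform $x$.*

*Proof.* *Items 1 and 2.* The learner draws $\lceil|\mathsf{msk}|/\lambda\rceil$ samples. Their points $y$ are distinct except with negligible probability, so it recovers $\mathsf{msk}$ by interpolation.

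An attack in $\Delta_x$ preserves $\hat C$ and the labels of $x$. The classifier of item 1 evaluates the garbled circuit on these labels and decrypts the result.

For item 2 the model is $\mathsf{msk}$. For each $j$, the classifier finds a bit $x_j'$ such that feature $(j,x_j')$ correctly opens its commitment. Such a bit exists because feature $(j,x_j)$ is intact. Feature $0$ is intact too, so by perfect binding the opened labels are the original ones. The classifier evaluates $\hat C$ on $x'$, generates a key for $x'$ and decrypts.

*Item 3.* We build an adversary for Definition 2. Its first stage fixes coins for the learner. Its leakage queries run the learner on $(\mathsf{pp},\mathsf{msk})$ and return, bit by bit:

- the numbers $u=\min\{|J|,K_0\}$ and $|\mathsf m|$, using $\lambda$ bits each;
- the first $u$ elements of $J$;
- the model $\mathsf m$.

It gives up if this needs more than $\ell$ bits. Otherwise it outputs these $u$ identities, the messages $[0]_T,[1]_T$ and the state $(\mathsf{pp},\mathsf m)$. It makes no key queries.

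If the bound in item 3 fails, then $u\ge1$, and the leakage has length
$$2\lambda+u\lambda+|\mathsf m|<us_0\le\ell .$$
So the outcome is cheap.

Given a ciphertext for $x$, the second stage runs the garbling simulator on it. It commits to the simulated labels at the positions $(j,x_j)$ and to zeros at the other positions. It assembles an erased sample from these values and runs the classifier, forwarding the classifier's requests to its own key oracle.

By the hiding of the unopened commitments and the security of garbling, this sample is indistinguishable from a real erased sample of the same class. Security is non-uniform, so one negligible bound holds for all fixed values of $(\mathsf{pp},\mathsf{msk},\mathsf m,x)$. A classification advantage of at least $\epsilon$ thus gives $\mathsf{Adv}(x)\ge2\epsilon-\mathsf{negl}(\lambda)\ge\epsilon$. By Theorem 2, item 3 fails with negligible probability.

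*Item 4.* Suppose that, for some polynomial $Q$ and infinitely many $\lambda$, the advantage is at least $\epsilon$ with probability at least $2/Q$. Then, with probability at least $1/Q$ over the state and the model, at least a $1/Q$ fraction of all $x$ have advantage at least $\epsilon$.

Extend the learner as follows. It draws $\lambda QK_0$ uniform strings $x$. Using the secret state, it estimates the advantage for each of them to within $\epsilon/8$. It lets $J$ consist of those with estimate at least $3\epsilon/4$.

With probability at least $1/Q-\mathsf{negl}(\lambda)$, the set $J$ has at least $K_0$ distinct elements, and each has advantage at least $\epsilon/2$. The model has fewer than $K_0(s_0-3\lambda)$ bits, which contradicts item 3 applied with $\epsilon/2$. ∎
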